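# The Double Representer Theorem without Strong Duality: A Proof by Quadratic Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator-Valued Kernels (OVKs) make it possible to learn functions with values in an infinite dimensional Hilbert space. For a large class of convex losses, the Double Representer Theorem of Laforgue, Lambert, Brogat-Motte and d'Alché-Buc reduces this task to an optimization over $n\times n$ matrices. Its known proof, however, passes through an infinite dimensional dual problem, for which strong duality is needed. This paper proves the whole theorem directly. The training objective lies above a family of paraboloids indexed by the matrices, and two elementary inequalities show that the highest vertex is its minimizer. No Lagrangian, minimax theorem, subdifferential calculus or weak compactness is involved. The assumption on the kernel is used at a single point, so the argument also gives an error bound for kernels that violate it.

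## 1. Introduction

Many prediction tasks have outputs, such as curves or embedded graphs, that live in a Hilbert space $\mathcal Y$ of infinite dimension. Vector-valued Reproducing Kernel Hilbert Spaces (vv-RKHSs) are natural hypothesis classes for them (Micchelli and Pontil, 2005; Kadri et al., 2016). The classical representer theorem does not make such problems finite dimensional, because its $n$ coefficients belong to $\mathcal Y$.

Brouard et al. (2016) characterize these coefficients by a dual problem over $\mathcal Y^n$, and Sangnier et al. (2017) use duality to treat $\epsilon$-insensitive losses when $\mathcal Y$ is finite dimensional. Laforgue et al. (2020) give conditions under which the coefficients can be expanded on the training outputs and computed from a matrix problem. The proof of their *Double Representer Theorem*, the only one we know of, has four stages:

1. Introduce auxiliary variables and compute a Lagrange dual over $\mathcal Y^n$.
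2. Identify the solutions of the two infinite dimensional problems. This requires that both optima be attained and that there be no duality gap. The printed proof leaves this implicit; weak compactness and the Fenchel–Rockafellar theorem supply it.
3. Split each multiplier orthogonally, expand the kernel quadratic form, cancel the cross terms and discard a nonnegative remainder.
4. Write the resulting problem in coordinates.

We keep the last stage and replace the first three by two inequalities. One comes from completing a square, the other from convexity along a segment. Together they show that any solution of the matrix problem gives the optimal predictor. The only theorem of convex analysis we need is that each loss is the supremum of its affine minorants.

Section 2 states the theorem, explains the argument and derives an error bound for general kernels. Section 3 specializes this bound to robust losses, and Section 4 discusses related work. All proofs are in the Appendix, that of the main theorem in Appendix A.1.

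## 2. Learning in vv-RKHSs

We first fix the setting. Let $\mathcal X$ be a set, $\mathcal Y$ a real Hilbert space, and $\mathcal K:\mathcal X\times\mathcal X\to\mathcal L(\mathcal Y)$ an OVK. Its vv-RKHS $\mathcal H_{\mathcal K}$ is a Hilbert space of functions from $\mathcal X$ to $\mathcal Y$ that contains every $\mathcal K(\cdot,x)a$ and satisfies

$$
\langle \mathcal K(\cdot,x)a,\,h\rangle=\langle a,\,h(x)\rangle\qquad(x\in\mathcal X,\ a\in\mathcal Y,\ h\in\mathcal H_{\mathcal K}). \tag{1}
$$

Fix a sample $(x_i,y_i)_{i\le n}$, a parameter $\Lambda>0$, and a loss $\ell:\mathcal Y\times\mathcal Y\to\mathbb R$ such that each $\ell_i=\ell(\cdot,y_i)$ is convex and lower semicontinuous (see Remark 1). The learning problem is

$$
\min_{h\in\mathcal H_{\mathcal K}}\ \frac1n\sum_{i=1}^n\ell_i(h(x_i))+\frac\Lambda2\|h\|^2. \tag{2}
$$

The Fenchel–Legendre transform $\ell_i^\star(a)=\sup_u\{\langle a,u\rangle-\ell_i(u)\}$ takes values in $\mathbb R\cup\{+\infty\}$. As a supremum of continuous affine functions, it is convex and lower semicontinuous. The loss is recovered from it by the Fenchel–Moreau formula

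$$
\ell_i(u)=\sup_{a\in\mathcal Y}\big\{-\langle a,u\rangle-\ell_i^\star(-a)\big\}\qquad(u\in\mathcal Y). \tag{3}
$$

See Bauschke and Combettes (2011, Chapter 13); the few lines of its textbook proof are recalled in Appendix A.4.

**Notation.** We write $\mathsf Y=\operatorname{span}(y_1,\dots,y_n)$, $\Pi$ for the orthogonal projection onto $\mathsf Y$, and $K^Y=[\langle y_i,y_j\rangle]_{ij}$. The $i$-th row of a matrix $\Omega$ is $\Omega_{i:}$, and $\otimes$ is the Kronecker product. We set $M_{ijkl}=\langle y_k,\mathcal K(x_i,x_j)y_l\rangle$. The $n^2\times n^2$ matrix $\tilde M$ has $M_{ijkl}$ as entry $(j,l)$ of its block $(i,k)$.

### 2.1 The Double Representer Theorem

The assumptions are those of Laforgue et al. (2020). The first two concern the loss.

**Assumption 1.** For all $i\le n$ and $a\in\mathcal Y$, $\ \ell_i^\star(\Pi a)\le\ell_i^\star(a)$.

**Assumption 2.** For each $i\le n$ there is a function $L_i$ with $\ell_i^\star(-\sum_j\omega_jy_j)=L_i(\omega,K^Y)$ for all $\omega\in\mathbb R^n$.

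The other two concern the kernel. The last one is optional and only shortens the formulas.

**Assumption 3.** For all $i,j\le n$, $\ \mathcal K(x_i,x_j)\mathsf Y\subset\mathsf Y$.

**Assumption 4.** $\mathcal K=\sum_{t=1}^Tk_tA_t$, with scalar kernels $k_t$ and positive semi-definite operators $A_t$. In this case we put $[K_t^X]_{ij}=k_t(x_i,x_j)$ and $[K_t^Y]_{ij}=\langle y_i,A_ty_j\rangle$.

**Theorem 1** (Theorem 4 in Laforgue et al., 2020). *Under Assumptions 1–3, the problem*

$$
\min_{\Omega\in\mathbb R^{n\times n}}\ \sum_{i=1}^nL_i(\Omega_{i:},K^Y)+\frac1{2\Lambda n}\operatorname{Tr}\big(\tilde M^\top(\Omega\otimes\Omega)\big) \tag{4}
$$

*has a solution. For every solution $\hat\Omega=[\hat\omega_{ij}]$, the function*

$$
\hat h=\frac1{\Lambda n}\sum_{i,j=1}^n\mathcal K(\cdot,x_i)\,\hat\omega_{ij}\,y_j \tag{5}
$$

*is the unique solution of Problem (2). If Assumption 4 holds too, then $M_{ijkl}=\sum_t[K^X_t]_{ij}[K^Y_t]_{kl}$, and Problem (4) becomes*

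$$
\min_{\Omega\in\mathbb R^{n\times n}}\ \sum_{i=1}^nL_i(\Omega_{i:},K^Y)+\frac1{2\Lambda n}\sum_{t=1}^T\operatorname{Tr}\big(K^X_t\,\Omega\,K^Y_t\,\Omega^\top\big). \tag{6}
$$

The proof, given in Appendix A.1, follows a simple picture. Each matrix $\Omega$ defines a paraboloid on $\mathcal H_{\mathcal K}$ lying below the objective of Problem (2). Solving Problem (4) amounts to selecting the paraboloid with the highest vertex, and this vertex sits at $\hat h$. No other paraboloid passes above it, since averaging the two would give a higher one. On the other hand, the upper envelope of the paraboloids equals the objective at every function whose training predictions lie in $\mathsf Y$, and $\hat h$ is such a function. The objective thus lies above a paraboloid and touches it at its vertex, so $\hat h$ is the minimizer.

**Remark 1.** We allow $L_i$ to take the value $+\infty$, as the Huber loss requires. Lower semicontinuity is tacit in Laforgue et al. (2020) and explicit in the sequel by Lambert et al. (2022). It must be read into the original statement, which is otherwise false in infinite dimension (Appendix A.5).

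**Remark 2.** The proof shows why no decomposition of the kernel quadratic form is needed. Dual vectors are projected onto $\mathsf Y$ inside formula (3), where the kernel does not appear. Assumption 3 serves only to observe that $\hat h(x_i)\in\mathsf Y$.

### 2.2 Dropping the Invariance Assumption

Without Assumption 3, Problem (4) still has solutions, but the predictions $\hat h(x_i)$ may leave $\mathsf Y$. The same argument measures the resulting error (see Appendix A.2).

**Proposition 1.** *Let $\mathcal K$ be any OVK and let Assumptions 1 and 2 hold. Let $h^\circ$ solve Problem (2), and let $\hat h$ be given by (4) and (5). Then*

$$
\|h^\circ-\hat h\|^2\le\frac1{\Lambda n}\sum_{i=1}^n\Big[\ell_i\big(\hat h(x_i)\big)-\ell_i\big(\Pi\hat h(x_i)\big)\Big].
$$

## 3. Application to Robust Losses

The three losses studied in detail by Laforgue et al. (2020) have the form $\ell_i(u)=f(\|u-y_i\|)$, with $f$ continuous, convex and nondecreasing on $\mathbb R_+$:

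- the $\epsilon$-Ridge loss has $f(s)=\frac12\max(s-\epsilon,0)^2$;
- the $\kappa$-Huber loss has $f(s)=\int_0^s\min(r,\kappa)\,dr$;
- the $\epsilon$-SVR loss has $f(s)=\max(s-\epsilon,0)$.

Their transforms are $\ell_i^\star(a)=\langle a,y_i\rangle+\sup_{s\ge0}\{s\|a\|-f(s)\}$. The second term is a nondecreasing function of $\|a\|$, so Assumptions 1 and 2 hold, as those authors observed. Proposition 1 then takes an explicit form (see Appendix A.3).

**Corollary 1.** *In the setting of Proposition 1, let $r_i$ be the distance from $\hat h(x_i)$ to $\mathsf Y$. Then*

$$
\|h^\circ-\hat h\|^2\le\frac1{2\Lambda n}\sum_{i=1}^nr_i^2\quad(\epsilon\text{-Ridge, Huber}),\qquad\|h^\circ-\hat h\|^2\le\frac1{\Lambda n}\sum_{i=1}^nr_i\quad(\epsilon\text{-SVR}).
$$

## 4. Related Work

The statement of Theorem 1, the idea of projecting dual vectors onto $\mathsf Y$, and the computation in coordinates are due to Laforgue et al. (2020). General representer theorems (Dinuzzo and Schölkopf, 2012; Diwale and Jones, 2018) locate a solution in a subspace, but do not identify its coefficients with the solutions of Problem (4). Rifkin and Lippert (2007) develop scalar kernel methods from convex conjugacy, relying on Fenchel duality.

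Our tools are classical. Certifying a predictor built from dual coefficients by comparing the two objectives is standard practice (see, e.g., Shalev-Shwartz and Zhang, 2013). Inequality (8) below is the usual quadratic growth at a minimizer. The closest precedent for our picture is the optimal quadratic averaging of Drusvyatskiy et al. (2018, Section 3). By exchanging a minimum and a maximum, they note that the best average of finitely many paraboloids of equal curvature has the same minimal value as their upper envelope. Our contribution is to apply this picture to the paraboloids indexed by $\mathsf Y^n$ alone. Their envelope may differ from the objective, but it agrees with it at the one point that matters.

## 5. Conclusion

The Double Representer Theorem follows from an envelope formula and quadratic growth, without solving any infinite dimensional dual problem. Existence and uniqueness of the predictor come from the same chain of inequalities, as does an error bound for kernels that do not preserve the span of the outputs.

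## A. Technical Proofs

### A.1 Proof of Theorem 1

Put $\lambda=\Lambda n$. For $\alpha\in\mathsf Y^n$ and $h\in\mathcal H_{\mathcal K}$, let

$$
h_\alpha=\frac1\lambda\sum_i\mathcal K(\cdot,x_i)\alpha_i,\qquad P(h)=\sum_i\ell_i(h(x_i))+\frac\lambda2\|h\|^2,\qquad D(\alpha)=\sum_i\ell_i^\star(-\alpha_i)+\frac\lambda2\|h_\alpha\|^2 .
$$

Thus $P$ is $n$ times the objective of Problem (2).

**The envelope.** Restrict the supremum in (3) to $a\in\mathsf Y$. This cannot raise it. When $u\in\mathsf Y$ it does not lower it either: replacing $a$ by $\Pi a$ preserves $\langle a,u\rangle$ and, by Assumption 1, does not increase $\ell_i^\star(-a)$. Now take $u=h(x_i)$, sum over $i$, and add $\frac\lambda2\|h\|^2$. Since $\sum_i\langle\alpha_i,h(x_i)\rangle=\lambda\langle h_\alpha,h\rangle$ by (1), we get

$$
P(h)\ \ge\ \sup_{\alpha\in\mathsf Y^n}\Big\{\frac\lambda2\|h-h_\alpha\|^2-D(\alpha)\Big\},\quad\text{with equality if all }h(x_i)\in\mathsf Y. \tag{7}
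$$

Equality at $h=0$ shows in particular that $D$ is not identically $+\infty$.

**The highest vertex.** Let $\hat\alpha$ be any minimizer of $D$ on $\mathsf Y^n$, and set $\hat h=h_{\hat\alpha}$. For $\alpha\in\mathsf Y^n$ and $0<s<1$, convexity of the $\ell_i^\star$ and expansion of the square give

$$
D(\hat\alpha)\le D\big((1-s)\hat\alpha+s\alpha\big)\le(1-s)D(\hat\alpha)+sD(\alpha)-s(1-s)\frac\lambda2\|\hat h-h_\alpha\|^2 .
$$

Subtract $D(\hat\alpha)$, divide by $s$, and let $s\to0$:

$$
\frac\lambda2\|\hat h-h_\alpha\|^2-D(\alpha)\le-D(\hat\alpha). \tag{8}
$$

By Assumption 3, every $\hat h(x_i)$ lies in $\mathsf Y$, so (7) is an equality at $\hat h$. Hence, for all $h\in\mathcal H_{\mathcal K}$,

$$
P(\hat h)\ \overset{(7),\,(8)}{\le}\ -D(\hat\alpha)\ \overset{(7)}{\le}\ P(h)-\frac\lambda2\|h-\hat h\|^2 . \tag{9}
$$

So $\hat h$ is the unique solution of Problem (2).

**Existence of $\hat\alpha$.** Testing the definition of $\ell_i^\star$ at the points $\pm y_j$ gives $D(\alpha)\ge\sum_i\max_j|\langle\alpha_i,y_j\rangle|-C$ for a constant $C$. The sum is a norm on the finite dimensional space $\mathsf Y^n$, and $D$ is lower semicontinuous, so $D$ attains its minimum.

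**Coordinates.** The substitution $\alpha_i=\sum_k\omega_{ik}y_k$ maps $\mathbb R^{n\times n}$ onto $\mathsf Y^n$. It turns $h_{\hat\alpha}$ into (5) and, by Assumption 2, $\ell_i^\star(-\alpha_i)$ into $L_i(\Omega_{i:},K^Y)$. By (1),

$$
\lambda^2\|h_\alpha\|^2=\sum_{i,j,k,l}M_{ijkl}\,\omega_{ik}\,\omega_{jl}=\operatorname{Tr}\big(\tilde M^\top(\Omega\otimes\Omega)\big).
$$

So $D(\alpha)$ is the objective of Problem (4). Under Assumption 4, $M_{ijkl}=\sum_t[K_t^X]_{ij}[K_t^Y]_{kl}$ by linearity. The sum above then equals $\sum_t\operatorname{Tr}(K^X_t\Omega K^Y_t\Omega^\top)$, which gives (6). ∎

**Remark 3.** Strong duality is a by-product. Taking $h=\hat h$ in (9) gives $P(\hat h)=-D(\hat\alpha)$. The inequality in (7) remains true with $\mathcal Y^n$ in place of $\mathsf Y^n$, so $D\ge-P(\hat h)$ on all of $\mathcal Y^n$. Thus $\hat\alpha$ also solves the dual problem of Brouard et al. (2016).

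**Remark 4.** Formula (3) also holds for proper convex lower semicontinuous losses that take the value $+\infty$. Finiteness of the losses was used above only for the existence of $\hat\alpha$. For such losses, every solution of Problem (4) therefore still yields the unique solution of Problem (2).

### A.2 Proof of Proposition 1

Let $\delta=\sum_i[\ell_i(\hat h(x_i))-\ell_i(\Pi\hat h(x_i))]$. For $a\in\mathsf Y$ we have $\langle a,u\rangle=\langle a,\Pi u\rangle$, so the supremum in (3) restricted to $\mathsf Y$ equals $\ell_i(\Pi u)$. The supremum in (7) at $\hat h$ is therefore $P(\hat h)-\delta$. Neither (7) nor (8) uses Assumption 3, so (9) becomes

$$
P(\hat h)-\delta\le P(h^\circ)-\frac\lambda2\|h^\circ-\hat h\|^2 .
$$

The segment argument that gave (8), applied to $P$ at its minimizer $h^\circ$, yields

$$
P(h^\circ)\le P(\hat h)-\frac\lambda2\|h^\circ-\hat h\|^2 .
$$

Adding the two inequalities gives $\lambda\|h^\circ-\hat h\|^2\le\delta$. ∎

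### A.3 Proof of Corollary 1

Let $p_i=\|\Pi\hat h(x_i)-y_i\|$ and $q_i=\|\hat h(x_i)-y_i\|$. Since $y_i\in\mathsf Y$, we have $q_i^2=p_i^2+r_i^2$. For the $\epsilon$-Ridge and Huber losses $f'(s)\le s$, so $f(q_i)-f(p_i)\le(q_i^2-p_i^2)/2=r_i^2/2$. For the $\epsilon$-SVR loss $f$ is $1$-Lipschitz, so $f(q_i)-f(p_i)\le q_i-p_i\le r_i$. Insert these bounds in Proposition 1. ∎

### A.4 The Classical Proof of Formula (3)

The inequality $\ge$ follows from the definition of $\ell_i^\star$. For the converse, let $r<\ell_i(u)$, and let $(v,s)$ be the projection of $(u,r)$ onto the closed convex epigraph of $\ell_i$. The projection inequality gives

$$
\langle u-v,\,y-v\rangle\le(s-r)\big(\ell_i(y)-s\big)\qquad(y\in\mathcal Y).
$$

At $y=u$ this yields $0<\|u-v\|^2+(s-r)^2\le(s-r)(\ell_i(u)-r)$, so $s>r$. With $b=(u-v)/(s-r)$, the display says that $\ell_i^\star(b)\le\langle b,v\rangle-s$. Hence $\langle b,u\rangle-\ell_i^\star(b)\ge s+\langle b,u-v\rangle>r$. Take $a=-b$ and let $r$ increase to $\ell_i(u)$. ∎

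### A.5 A Counterexample for Remark 1

Let $\mathcal Y$ be infinite dimensional, $\mathcal X$ a single point and $\mathcal K$ the identity, so that $\mathcal H_{\mathcal K}=\mathcal Y$. Take $n=\Lambda=\|y_1\|=1$ and a discontinuous linear form $\varphi$ with $\varphi(y_1)=1$. The loss $\ell(u,y)=\frac12\|u-y\|^2+|\varphi(u)|$ is finite and convex.

Since $\ker\varphi$ is dense, $\ell_1^\star(a)=\langle a,y_1\rangle+\frac12\|a\|^2$, and Assumptions 1–4 hold. Problem (4) is the minimization of $\omega^2-\omega$, so (5) gives $\hat h=y_1/2$. But $P(\hat h)=3/4>1/2=P(0)$. Lower semicontinuity thus cannot be omitted from Theorem 1.
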